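# Optimal Lump Sum Dividend and the Cost of Capital Injection for Spectrally Negative Lévy Risk Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer whose reserve is a spectrally negative Lévy process with finite mean pays a fixed cost $c$ for each dividend and a cost $\phi>1$ per unit of injected capital. We study how the lump sum paid by the optimal two-threshold strategy depends on $\phi$. For any fixed $c$, it is independent of $\phi$ exactly when the reserve is a Brownian motion with drift. It is independent of $\phi$ on the whole range where the lower threshold is positive exactly for Brownian motion and the Cramér–Lundberg model with exponential claims. As $\phi\to\infty$, it has a limit, possibly infinite, exactly when the discounted ruin probability belongs to a class $\mathcal L(\gamma)$, $\gamma\ge0$. It is non-decreasing in $\phi$ when the Lévy tail is log-convex. In the Cramér–Lundberg model this condition is also necessary for monotonicity at all premium rates and all $c$.

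**Keywords:** Spectrally negative Lévy process · Impulse dividend · Capital injection · Scale function

## 1 Introduction

The aim of this paper is to determine how the size of an optimal dividend responds to the price of new capital. The reserve of an insurance company is a *spectrally negative Lévy* (SNL) process with finite mean. Every dividend carries a transaction cost $c>0$, and the shareholders cover every deficit at a cost $\phi>1$ per unit. A $(z_1,z_2)$ strategy pays the reserve down to $z_1$ whenever it reaches $z_2$. Dearer capital pushes the optimal thresholds upwards, and we ask what it does to their difference $\ell(c,\phi)=z_2-z_1$.

Dividend optimization began with de Finetti [4]. Fixed transaction costs were treated in [7] for Brownian motion and in [13] for SNL processes. Compulsory capital injections in the SNL model were studied in [1]. The two features were combined by Wang, Wang and Wu [17] and, independently, by Junca, Moreno-Franco and Pérez [8]. Both papers prove that a $(z_1,z_2)$ strategy is optimal under a smoothness condition on the scale function. In [8] the optimal pair is also shown to be unique, and $\phi$ is varied as a Lagrange multiplier.

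Our starting point is Table 2 of [17]. In that Brownian example both thresholds move as $\phi$ runs from $1.01$ to $1.20$, but their difference is always $2.10268$ or $2.10269$. The authors infer that the amount of each dividend depends on $c$ and not on $\phi$. For Brownian motion this has an elementary explanation by translation invariance. To our knowledge, it has not been asked which risk processes have this property, or what replaces it for the others.

Our contributions are as follows.

(i) The lump sum is bounded below in terms of the range of the process at an exponential time. The bound is approached as $\phi\downarrow1$ and is attained only by Brownian motion (Theorem 3.4).

(ii) For a single $c$, the lump sum is constant for all large $\phi$ exactly when the discounted ruin probability is eventually exponential. It is constant throughout the range where $z_1>0$ exactly for Brownian motion and the *Cramér–Lundberg* (CL) model with exponential claims (Theorem 4.2).

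(iii) We give a necessary and sufficient condition for convergence as $\phi\to\infty$. A finite limit is the lump sum of an explicit Brownian model (Theorem 4.3). For heavy-tailed claims the lump sum is unbounded, and for a log-convex Lévy tail asymptotic to $Kx^{-\kappa}$ it grows like $\phi^{1/(2\kappa)}$ (Proposition 4.4).

(iv) The lump sum is non-decreasing in $\phi$ if the Lévy tail is log-convex. In the CL model it is non-decreasing for all premium rates and all $c$ only under this condition (Theorem 5.2).

The main tool is a two-point quadrature rule attached to the optimal thresholds. Constancy of $\ell$ is a nonlinear condition on the scale functions. We show that it forces the quadrature weights to be constant, which turns it into a linear equation.

We acknowledge several borrowed ideas. Fixing impulse thresholds by an area condition is classical, see [6], and Lemma 3.1 restates in that form what is essentially contained in [8, 17]. Lemma 4.1 is a relative, with a signed kernel, of the integrated Cauchy functional equation of [12]. Lemma 5.1 is a discounted counterpart of the log-convexity theorem of Loeffen and Renaud [15]. Its proof compares a renewal equation at two points. This device goes back to de Bruijn and Erdős [3], and Loeffen and Palmowski [14, Theorem 2] use it for a closely related quasi-convexity result.

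Section 2 sets up the problem. Section 3 analyses the thresholds and proves (i). Section 4 proves (ii) and (iii), and Section 5 proves (iv). Section 6 contains examples.

## 2 Formulation of the lump sum problem

Let $X$ be an SNL process with laws $\mathrm P_x$, non-monotone paths, Lévy measure $\upsilon$ on $(0,\infty)$ and finite mean $\mu$. With $\bar\upsilon(y)=\upsilon(y,\infty)$, its Laplace exponent is
$$\psi(\theta)=\mu\theta+\tfrac12\sigma^2\theta^2+\theta\int_0^\infty(1-e^{-\theta y})\bar\upsilon(y)\,dy .\tag{1}$$
"Brownian motion" means $\upsilon=0$, with any drift. The CL model is the case where $\sigma=0$ and $\upsilon$ is finite, with premium rate $p=\mu+\int_0^\infty\bar\upsilon>0$. We call $\bar\upsilon$ *log-convex* if it is positive on $(0,\infty)$ with convex logarithm. In the CL model this says that the claims have a decreasing failure rate.

Fix a discount rate $q>0$, and let $\Phi$ be the positive root of $\psi(\theta)=q$. The scale function $W$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is continuous and strictly increasing, with Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$. Put $Z(x)=1+q\int_0^xW$. Derivatives of functions of a real variable are right derivatives, and $*$ is convolution on $[0,\infty)$.

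Let $\tau_a^-=\inf\{t\ge0:X(t)<a\}$, $\tau_b^+=\inf\{t\ge0:X(t)>b\}$ and $\tau_{a,b}=\tau_a^-\wedge\tau_b^+$. For an independent exponential time $e_q$ of rate $q$, define under $\mathrm P_0$
$$S=\sup_{t\le e_q}X(t),\qquad I=-\inf_{t\le e_q}X(t),\qquad \varrho=S+I .$$
We use the following standard facts, see [9], [10, Chapter 8] and [16, Proposition 2].

**(F1)** $W$ is log-concave on $(0,\infty)$, and $e^{-\Phi x}W(x)$ increases to a finite limit. If $\upsilon$ has no atoms, then $W\in C^1(0,\infty)$. We have $W(0)>0$ exactly when $X$ has bounded variation, and then $X(\tau_a^-)<a$ on $\{\tau_a^-<\infty\}$.

**(F2)** For $b>0$ and $x\le b$,
$$\mathrm E_x[e^{-q\tau_b^+};\tau_b^+<\tau_0^-]=\frac{W(x)}{W(b)},\qquad \mathrm E_x[e^{-q\tau_0^-};\tau_0^-<\tau_b^+]=Z(x)-Z(b)\frac{W(x)}{W(b)} .$$

**(F3)** The *discounted ruin probability*
$$h(x):=\mathrm E_x[e^{-q\tau_0^-}]=\mathrm P(I>x)=Z(x)-\tfrac q\Phi W(x)$$
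is positive. The variable $S$ is exponential with rate $\Phi$, and
$$\mathrm E[e^{-\theta I}]=\frac{q(\theta-\Phi)}{\Phi(\psi(\theta)-q)} .$$
In particular $\mathrm E\varrho=2/\Phi-\mu/q<\infty$.

**(F4)** For $x>0$, the quantity $H(x):=Z(x)-qW(x)^2/W'(x)$ equals $\mathrm E_0[e^{-q\hat\tau_x}]$, where $\hat\tau_x$ is the first time the drawdown of $X$ exceeds $x$. Thus $H$ is positive and non-increasing.

By (F4), the function $\zeta:=Z/W$ has derivative $-HW'/W^2<0$. Hence $\zeta$ and $h/W$ are strictly decreasing on $(0,\infty)$. The strong Markov property at $\tau_x^-$ and the monotonicity of $h$ give
$$h(x+y)\ge h(x)h(y),\qquad x,y\ge0.\tag{2}$$

The insurer chooses dividends $\eta_n$ at times $\tau_n$, and cumulative injections $R$ that keep the reserve non-negative, to maximize
$$\mathrm E_x\Big[\sum_ne^{-q\tau_n}(\eta_n-c)-\phi\int_0^\infty e^{-qt}dR(t)\Big].$$
By [17, Proposition 3.1], the $(a,b)$ strategy with reflection at $0$ has value $Z(x)\xi(a,b)+\phi\big(\int_0^xZ+\mu/q\big)$ for $x\in[0,b]$, where
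$$\xi(a,b)=\frac{b-a-c-\phi\int_a^bZ}{Z(b)-Z(a)},\qquad a\ge0,\quad b\ge a+c .$$
We write $(z_1,z_2)$ for the maximizer of $\xi$, which exists and is unique by Lemma 3.1, and call it the *optimal pair*. The object of this paper is
$$\ell(c,\phi)=z_2-z_1 .$$
By [17, Theorem 4.8], the $(z_1,z_2)$ strategy is optimal among all admissible strategies when $W$ is piecewise $C^1$ on compact sets. Our results about the maximizer of $\xi$ do not need this assumption.

## 3 The optimal pair as a function of the injection cost

We first describe the optimal pair through a function $u$, which on $[0,z_2]$ is the marginal value of the reserve.

**Lemma 3.1** *For $c>0$ and $\phi>1$ there is a unique $\epsilon>0$ such that $u=\phi h+\epsilon W$ satisfies $\int_0^\infty(1-u)^+=c$. The function $\xi$ has a unique maximizer $(z_1,z_2)$, and*
$$u<1\text{ on }(z_1,z_2),\qquad u>1\text{ outside }[z_1,z_2],\qquad \int_{z_1}^{z_2}(1-u)=c.\tag{3}$$
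*Moreover $\ell>c$, $u(z_2)=1$ and $u'(z_2)>0$. If $z_1>0$, then $u(z_1)=1$ and $u'(z_1)<0$. If $z_1=0$, then $X$ has bounded variation.*

*Proof.* Let $F(\phi,\epsilon)=\int_0^\infty(1-\phi h-\epsilon W)^+$. As a function of $\epsilon>0$ it is finite, continuous, and strictly decreasing while positive. It tends to $\infty$ as $\epsilon\downarrow0$, because $h(\infty)=0$, and to $0$ as $\epsilon\to\infty$. This determines $\epsilon$.

Put $k=\phi q/\Phi-\epsilon$ and $g=(\phi Z-1)/W$. On $(0,\infty)$,
$$u=\phi Z-kW,\qquad u-1=W(g-k),\qquad g'=(1-\phi H)W'/W^2 .\tag{4}$$
Since $1-\phi H$ is non-decreasing, $g$ is first strictly decreasing, then constant, then strictly increasing, with some phases possibly absent. The set $\{x>0:g(x)<k\}$ is non-empty and bounded. It is therefore an interval $(z_1,z_2)$, with $g>k$ off its closure, $g'(z_2)>0$, and $g'(z_1)<0$ if $z_1>0$. We also have $u=\phi$ on $(-\infty,0)$, and $u(0)=\phi$ when $W(0)=0$. This proves the assertions about $u$ and about the case $z_1=0$.

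Since $u>0$, (3) gives $\ell>c$. Finally,
$$\xi(a,b)+\frac kq=\frac{\int_a^b(1-u)-c}{Z(b)-Z(a)}\le0,$$
with equality only at $(a,b)=(z_1,z_2)$. ∎

As $k=g(z_2)>0$, (F2) gives
$$u(x)=\mathrm E_x\Big[e^{-q\tau_{0,z_2}}\big(\phi\mathbf 1_{\{\tau_0^-<\tau_{z_2}^+\}}+\mathbf 1_{\{\tau_{z_2}^+<\tau_0^-\}}\big)\Big],\qquad x\le z_2 .\tag{5}$$
The next lemma records how the thresholds move. A dot denotes the right derivative in $\phi$, with $c$ fixed.

**Lemma 3.2** *Fix $c>0$. Both thresholds are continuous in $\phi$, and $z_2$ is strictly increasing. There is $\phi_*\in[1,\infty)$ such that $z_1=0$ on $(1,\phi_*]$ and $z_1$ is an increasing bijection from $(\phi_*,\infty)$ onto $(0,\infty)$. Furthermore, $\epsilon$ is $C^1$ in $\phi$, the function $v=h+\dot\epsilon W$ satisfies $\int_{z_1}^{z_2}v=0$, and*
$$\dot z_i=-v(z_i)/u'(z_i)>0\qquad\text{whenever }z_i>0 .\tag{6}$$

*Proof.* On the open set $\{F>0\}$, the strict sign pattern in (3) shows that $z_1$ and $z_2$ are continuous in $(\phi,\epsilon)$. By dominated convergence $F$ is $C^1$ there, with $\partial_\phi F=-\int_{z_1}^{z_2}h$ and $\partial_\epsilon F=-\int_{z_1}^{z_2}W$. The implicit function theorem shows that $\epsilon$ is $C^1$ and that $\int_{z_1}^{z_2}v=0$.

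Since $v/W$ is strictly decreasing, $v(z_2)<0$, and $v(z_1)>0$ if $z_1>0$. Now $v=\partial_\phi u$. So by (3), a small increment $\delta>0$ of $\phi$ moves a positive threshold $z_i$ to some $\tilde z_i>z_i$. The identity $u(z_i)=1$ holds before and after the increment, whence
$$0=(v(z_i)+o(1))\,\delta+(u'(z_i)+o(1))(\tilde z_i-z_i).$$
This proves (6), so each threshold is strictly increasing where it is positive. From $\phi h(z_1)\le u(z_1)\le1$ we get $z_1\to\infty$ as $\phi\to\infty$. Hence $\{\phi:z_1>0\}$ is a half-line $(\phi_*,\infty)$.

It remains to show that $z_1(\phi_*+)=0$. If $\phi_*>1$, this follows from continuity. If $\phi_*=1$, then (5) and $\ell>c$ give
$$1=u(z_1)\le\phi\,\mathrm E_0[e^{-q\tau_{-z_1,c}}].$$
If $z_1$ stayed bounded away from $0$ as $\phi\downarrow1$, the expectation would stay bounded away from $1$, which is impossible. ∎

We now introduce the quadrature rule. For $0<a<b$, the functions
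$$f_a=\frac{W\,(\zeta-\zeta(b))}{W(a)(\zeta(a)-\zeta(b))},\qquad f_b=\frac{W\,(\zeta(a)-\zeta)}{W(b)(\zeta(a)-\zeta(b))}$$
form the Lagrange basis of $\operatorname{span}\{Z,W\}$ for the nodes $a,b$. Both are positive on $(a,b)$. Put $\alpha=\int_a^bf_a$, $\beta=\int_a^bf_b$ and
$$Q_{a,b}[f]=\alpha f(a)+\beta f(b)-\int_a^bf .$$
The weights $\alpha,\beta$ are positive and locally Lipschitz in $(a,b)$. They are the only weights for which $Q_{a,b}[Z]=Q_{a,b}[W]=0$.

**Lemma 3.3**

(i) *If $z_1>0$, the weights of $Q_{z_1,z_2}$ satisfy $\alpha+\beta=\ell-c$.*

(ii) *If $z_1>0$, then $\dot\ell$ is a positive multiple of $Q_{z_1,z_2}[W']$.*

(iii) *If $Q_{a,b}[W']<0$ for some $0<a<b$, then $\dot\ell<0$ for some $c>0$ and $\phi>1$.*

*Proof.* Write $Q=Q_{z_1,z_2}$. Part (i) is the identity $Q[u]=0$.

For (ii), $Q[v]=0$ and $\int_{z_1}^{z_2}v=0$ give $\alpha v(z_1)=-\beta v(z_2)=:m>0$. Since $\int_{z_1}^{z_2}u'=0$ and $u'=\phi qW-kW'$,
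$$\alpha u'(z_1)+\beta u'(z_2)=Q[u']=-kQ[W'].$$
Hence, by (6),
$$\dot\ell=\frac m{\beta u'(z_2)}+\frac m{\alpha u'(z_1)}=\frac{mk\,Q[W']}{\alpha\beta\,|u'(z_1)|\,u'(z_2)} .$$

For (iii), $W'$ is right-continuous, so after increasing $b$ slightly we may assume that $W$ is differentiable at $b$. At $x=a$, the two expectations in (F2) are positive and their sum is less than $1$. So there is $\phi>1$ such that $u=\phi Z-kW$, with $k=g(b)>0$, satisfies $u(a)=u(b)=1$.

By (4), either $u\equiv1$ on $[a,b]$, or $u<1$ on $(a,b)$ and $u>1$ outside $[a,b]$. The first case would give $0=Q_{a,b}[u']=-kQ_{a,b}[W']$, which is excluded. In the second case $u=\phi h+\epsilon W$ with $\epsilon>0$, because $h(\infty)=0$. By Lemma 3.1, $(a,b)$ is then the optimal pair for this $\phi$ and $c=\int_a^b(1-u)$, and (ii) applies. ∎

To state the first theorem, define
$$G(L)=\mathrm E(L-\varrho)^+=\int_0^L\mathrm P(I\le x\le L-S)\,dx=\int_0^L\big(1-\mathrm E_x[e^{-q\tau_{0,L}}]\big)dx .\tag{7}$$
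The function $G$ is continuous and unbounded, vanishes at $0$, and is strictly increasing where positive. Let $\ell_0(c)$ be the solution of $G(L)=c$.

**Theorem 3.4** *For all $c>0$ and $\phi>1$,*
$$\ell_0(c)\le\ell(c,\phi)\le\ell_0\big(c+(\phi-1)\mathrm E\varrho\big).$$
*The first inequality is an equality if $X$ is a Brownian motion, and is strict otherwise. In particular $\ell(c,1+)=\ell_0(c)$. For any given $c$, the function $\ell(c,\cdot)$ is constant on $(1,\infty)$ if and only if $X$ is a Brownian motion.*

*Proof.* Let $\tau=\tau_{z_1,z_2}$. By (5) and the strong Markov property, $u(x)=\mathrm E_x[e^{-q\tau}u(X(\tau))]$ for $x\in(z_1,z_2)$. Integrating and using (3) and (7), we obtain
$$G(\ell)-c=\int_{z_1}^{z_2}\mathrm E_x\big[e^{-q\tau}\big(u(X(\tau))-1\big)\big]dx .\tag{8}$$
We have $1\le u(X(\tau))\le\phi$ by Lemma 3.1 and (5). When $z_1=0$ this uses $X(\tau)\ne0$, which holds by (F1). Therefore
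$$0\le G(\ell)-c\le(\phi-1)(\ell-G(\ell))=(\phi-1)\mathrm E[\ell\wedge\varrho],$$
which gives both bounds.

If $\upsilon=0$, then $z_1>0$ and $X(\tau)\in\{z_1,z_2\}$, so (8) vanishes. Otherwise choose $\delta\in(0,\ell)$ with $\bar\upsilon(\delta)>0$. By the compensation formula, the process started in $(z_1,z_1+\delta)$ has positive probability of leaving this interval by a jump larger than $\delta$. On that event $X(\tau)<z_1$, so $u(X(\tau))>1$. Thus (8) is positive. The remaining assertions follow from the continuity of $\ell_0$. ∎

**Remark 3.5** For $\gamma>0$, consider the Brownian motion with $\psi(\theta)-q=\frac q{\Phi\gamma}(\theta-\Phi)(\theta+\gamma)$. For this process, $\omega(y)=\mathrm E_y[e^{-q\tau_{0,L}}]$ is the unique combination of $e^{\Phi y}$ and $e^{-\gamma y}$ with $\omega(0)=\omega(L)=1$. So (7) becomes
$$G_\gamma(L)=\int_0^L(1-\omega)=L-\Big(\frac1\Phi+\frac1\gamma\Big)\frac{(1-e^{-\Phi L})(1-e^{-\gamma L})}{1-e^{-(\Phi+\gamma)L}} .\tag{9}$$
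We denote its lump sum, the unique root of $G_\gamma(L)=c$, by $L_\gamma(c)$. We also set $L_0(c)=\infty$.

## 4 Characterization of constant and convergent lump sums

This section shows that the behaviour of $\ell(c,\cdot)$ for one value of $c$ detects exponential decay of $h$. Both theorems rest on the following lemma.

**Lemma 4.1** *Let $\alpha,\beta>0$ with $\alpha+\beta<L$. The function $\chi(s)=\alpha+\beta e^{sL}-\int_0^Le^{sy}dy$ has exactly one negative zero $-\gamma$. If $f\ge0$ is bounded and measurable on $[0,\infty)$ and*
$$\alpha f(y)+\beta f(y+L)=\int_y^{y+L}f\tag{10}$$
*for almost every $y\ge0$, then $f(y)=Ce^{-\gamma y}$ almost everywhere, for some constant $C$.*

*Proof.* We first locate the zeros of $\chi$. Since $\chi(0)<0<\chi(-\infty)$, there is a largest negative zero $-\gamma$, and $\chi<0$ on $(-\gamma,0]$. From $\chi'(-\gamma)\le0$ we get
$$\beta Le^{-\gamma L}\le\int_0^Lye^{-\gamma y}dy<\frac L2\int_0^Le^{-\gamma y}dy=\frac L2(\alpha+\beta e^{-\gamma L}).$$
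Thus $\beta e^{-\gamma L}<\alpha$, and we may fix $s_0\in(-\gamma,0)$ with $\beta e^{s_0L}<\alpha$. Now
$$s\chi(s)=(1+\alpha s)-e^{sL}(1-\beta s).$$
As $s_0\chi(s_0)>0$, we have $1+\alpha s_0>e^{s_0L}(1-\beta s_0)>0$. For $s=s_0+it$ it follows that
$$|1+\alpha s|^2=(1+\alpha s_0)^2+\alpha^2t^2>e^{2s_0L}\big((1-\beta s_0)^2+\beta^2t^2\big)=|e^{sL}(1-\beta s)|^2 .$$
The inequality $|1+\alpha s|>|e^{sL}(1-\beta s)|$ also holds when $\operatorname{Re}s\le s_0$ and $|s|$ is large. Since $-1/\alpha<s_0$, Rouché's theorem shows that $\chi$ has exactly one zero in $\{\operatorname{Re}s\le s_0\}$, counted with multiplicity. That zero is $-\gamma$.

Let $\hat f$ be the Laplace transform of $f$, and put $J_t(s)=\int_0^te^{s(t-y)}f(y)dy$. Transforming (10) gives
$$\chi(s)\hat f(s)=N(s):=\beta J_L(s)-\int_0^LJ_t(s)\,dt,\qquad\operatorname{Re}s>0 .$$
The function $N$ is entire and is bounded on $\{\operatorname{Re}s\le0\}$.

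By Landau's theorem [18, Chapter II, Theorem 5b], a finite abscissa of convergence of the Laplace transform of a non-negative function is a singular point of the transform. Since $N/\chi$ is regular at every point of $(-\gamma,0]$, the integral $\hat f$ converges for $\operatorname{Re}s>-\gamma$. In particular, $N/\chi=\hat f$ is holomorphic and bounded on $\{\operatorname{Re}s\ge s_0\}$.

On $\{\operatorname{Re}s\le s_0\}$, the only possible singularity of $N/\chi$ is a simple pole at $-\gamma$, with residue $C$ say. There we also have $|\chi(s)|\ge\alpha-\beta e^{s_0L}-2/|s|$. Hence $N/\chi-C/(s+\gamma)$ is a bounded entire function. It tends to $0$ as $s\to+\infty$, so it vanishes identically. Thus $\hat f(s)=C/(s+\gamma)$. ∎

**Theorem 4.2** *Fix $c>0$ and $\phi_0\ge\phi_*$, and let $x_0=z_1(\phi_0+)$. Then $\ell(c,\cdot)$ is constant on $(\phi_0,\infty)$ if and only if*
$$h(x)=Ae^{-\gamma x},\qquad x>x_0,$$
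*for some $A,\gamma>0$. In that case the constant is $L_\gamma(c)$.*

*In particular, $\ell(c,\cdot)$ is constant on $\{\phi:z_1>0\}$ if and only if $X$ is a Brownian motion or a CL process with exponential claims.*

*Proof.* Suppose $h$ has the stated form. Since $Z'=qW=\Phi(Z-h)$, the functions $Z$, $W$ and $u$ are combinations of $e^{\Phi x}$ and $e^{-\gamma x}$ on $(x_0,\infty)$. For $\phi>\phi_0$ we have $z_1>x_0$ and $u(z_1)=u(z_2)=1$. So (3) and (9) give $G_\gamma(\ell)=c$.

Conversely, suppose $\ell\equiv L$ on $(\phi_0,\infty)$. By Lemma 3.2, $(z,z+L)$ is an optimal pair for every $z>x_0$. By Lemma 3.3(i), its weights satisfy $\alpha(z)+\beta(z)=L-c$. Differentiating the identity $Q_{z,z+L}[Z]=0$ in $z$ gives, almost everywhere,
$$0=\alpha'(z)Z(z)+\beta'(z)Z(z+L)+qQ_{z,z+L}[W]=\beta'(z)\big(Z(z+L)-Z(z)\big).$$
The weights are locally Lipschitz, so they are constant. The identity $Q_{z,z+L}[h]=0$ now says that $h(x_0+\cdot)$ solves (10). Lemma 4.1 and continuity give the form of $h$.

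For the last assertion take $\phi_0=\phi_*$, so that $x_0=0$. By (F3), $h=Ae^{-\gamma x}$ on $(0,\infty)$ requires $A\le1$, and is equivalent to
$$\psi(\theta)-q=\frac{q(\theta-\Phi)(\theta+\gamma)}{\Phi\big((1-A)\theta+\gamma\big)} .$$
For $A=1$ this is a Brownian exponent. For $A<1$ it equals $p\theta-\lambda\theta/(\theta+\eta)-q$, with $\eta=\gamma/(1-A)$ and $p,\lambda>0$, which is the CL model with exponential claims. Conversely, in these two models $\psi(\theta)=q$ has just two roots $\Phi$ and $-\gamma$, with $\gamma<\eta$ in the CL case, so $\psi-q$ has the displayed form. ∎

For $\gamma\ge0$, write $h\in\mathcal L(\gamma)$ if
$$h_z(y):=h(z+y)/h(z)\longrightarrow e^{-\gamma y}\qquad(z\to\infty)$$
for every $y\ge0$. The class $\mathcal L(0)$ consists of the long-tailed functions. The next result is the asymptotic form of Theorem 4.2.

**Theorem 4.3** *Fix $c>0$. The limit $\lim_{\phi\to\infty}\ell(c,\phi)$ exists in $(0,\infty]$ if and only if $h\in\mathcal L(\gamma)$ for some $\gamma\in[0,\infty)$. It then equals $L_\gamma(c)$. In particular, $\ell(c,\phi)\to\infty$ if and only if $h$ is long-tailed, and convergence for one $c$ implies convergence for all $c$.*

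*Proof.* By Lemma 3.2 we may use $z=z_1\in(0,\infty)$ as the parameter in place of $\phi$. By (F1),
$$\epsilon\int_{z_1}^{z_2}W\le\frac{\epsilon W(z_2)}\Phi=\frac{1-\phi h(z_2)}\Phi\le\frac1\Phi .\tag{11}$$
Since $\phi h(z)\le1$, we have $1-h_z(y)\le1-u(z+y)+\epsilon W(z+y)$. Together with (3) and (11), this gives
$$(\ell-y)(1-h_z(y))\le\int_0^\ell(1-h_z)\le c+\frac1\Phi,\qquad0\le y\le\ell .\tag{12}$$

Suppose first that $h\in\mathcal L(\gamma)$. If $\gamma>0$, then (12) with $y=1$ shows that $\ell$ stays bounded as $z\to\infty$. For any $\gamma\ge0$, let $L\ge c$ be a finite limit point of $\ell$. With $A_z=\phi h(z)\in[0,1]$,
$$u(z+y)=A_zh_z(y)+(1-A_z)\frac{W(z+y)}{W(z)} .$$
Both ratios are monotone in $y$ and have continuous limits, so they converge locally uniformly. Along a subsequence, $u(z+\cdot)$ therefore tends to a function $\omega(y)=Ae^{-\gamma y}+(1-A)e^{\Phi y}$ with $\omega(L)=1$ and $\int_0^L(1-\omega)=c$. If $\gamma>0$, this means that $L=L_\gamma(c)$. If $\gamma=0$, it forces $\omega\equiv1$ and $c=0$, so there is no finite limit point. In both cases $\ell\to L_\gamma(c)$.

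Conversely, if $\ell\to\infty$, then (12) gives $h\in\mathcal L(0)$.

It remains to treat $\ell\to L<\infty$. Let $\alpha(z),\beta(z)$ be the weights of the optimal pair with $z_1=z$. By Lemma 3.3(i), the identity $Q_{z,z+\ell}[W]=0$ and (F1),
$$\beta(z)=\frac{\int_z^{z+\ell}W-(\ell-c)W(z)}{W(z+\ell)-W(z)}\longrightarrow\beta:=\frac{\int_0^Le^{\Phi y}dy-L+c}{e^{\Phi L}-1}>0 .$$
Hence $\alpha(z)\to\alpha:=L-c-\beta\ge0$.

Let $x_n\to\infty$. By Helly's theorem, a subsequence of $h_{x_n}$ converges pointwise on $[0,\infty)$ to a non-increasing function $f$ with $f(0)=1$. By (2), $f\ge h>0$. Apply the quadrature rule of the optimal pair with $z_1=x_n+y$ to $h$, divide by $h(x_n)$, and pass to the limit. This gives (10) at every $y\ge0$ for which $f$ is continuous at $y+L$.

If $\alpha$ were $0$, then (10) would give $(L-c)f(y+L)\ge Lf(y+L)$, which is false. So Lemma 4.1 applies. By monotonicity, $f(y)=Ce^{-\gamma y}$ for all $y>0$, where $\gamma>0$ depends only on $\alpha,\beta,L$. Thus (10) also holds at $y=0$, where it reduces to $\alpha=\alpha C$. Every subsequential limit of $h_z$ is therefore $e^{-\gamma y}$, and $h\in\mathcal L(\gamma)$. ∎

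For example, if the Cramér–Lundberg approximation $h(x)\sim Ae^{-\gamma x}$ holds, the lump sum converges to that of the Brownian model with the same two Lundberg roots $\Phi$ and $-\gamma$. Heavy tails behave quite differently.

**Proposition 4.4** *Fix $c>0$.*

(i) *If $\int_1^\infty e^{\theta y}\upsilon(dy)=\infty$ for every $\theta>0$, then $\ell(c,\cdot)$ is unbounded.*

(ii) *If $\bar\upsilon(x)\sim Kx^{-\kappa}$ as $x\to\infty$, with $K>0$ and $\kappa>1$, then $\ell(c,\phi)\to\infty$. If in addition $\bar\upsilon$ is log-convex, then*
$$\ell(c,\phi)\sim\sqrt{\frac{2c}\kappa}\,\Big(\frac{K\phi}q\Big)^{1/(2\kappa)},\qquad\phi\to\infty .$$

*Proof.* (i) Suppose $\ell\le M$. When $z_1>0$, we have
$$\alpha h(z_1)+\beta h(z_2)=\int_{z_1}^{z_2}h\ge(\alpha+\beta+c)h(z_2).$$
Since $\alpha\le M$, it follows that $h(z+M)\le\frac M{M+c}h(z)$ for all $z>0$. So $\mathrm E[e^{-\theta X(e_q)}]\le\mathrm E[e^{\theta I}]<\infty$ for some $\theta>0$. By the moment criterion for Lévy processes, $\int_1^\infty e^{\theta y}\upsilon(dy)<\infty$.

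(ii) By (F3) and [11, Lemma 2.7], $I$ is distributed as a subordinator evaluated at an independent exponential time of rate $q/\Phi$. The Lévy tail of this subordinator is
$$\bar\Upsilon(x)=\int_0^\infty e^{-\Phi y}\bar\upsilon(x+y)dy\sim\bar\upsilon(x)/\Phi .$$
Its jumps larger than $1$ contribute a geometric sum of regularly varying terms, with $\Phi\bar\Upsilon(1)/q$ terms on average. The remainder has an exponential moment. The tail formula for subexponential geometric sums [5] therefore gives
$$h(x)\sim\frac\Phi q\bar\Upsilon(x)\sim\frac Kqx^{-\kappa}.$$
Hence $\ell\to\infty$ by Theorem 4.3. With $z=z_1$ we also have $\ell=o(z)$, since $\ell\ge2\delta z$ along a sequence would contradict (12) at $y=\delta z$.

If $\bar\upsilon$ is log-convex, then $-h'=\frac q\Phi(W'-\Phi W)$ is non-increasing [11, proof of Theorem 2.6]. The monotone density theorem [2, Theorem 1.7.2] gives $-h'(x)/h(x)\sim\kappa/x$. So $1-h_z(y)\sim\kappa y/z$ uniformly for $0<y\le\ell$.

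By (F1), $0\le1-\phi h(z)=\epsilon W(z)\le e^{-\Phi\ell}$. Hence $\phi h(z)\to1$ and $\phi h(z_2)\to1$, and the left side of (11) tends to $0$. Now (3) gives
$$c=\int_0^\ell(1-h_z)+O(\ell e^{-\Phi\ell})+o(1)=(1+o(1))\frac{\kappa\ell^2}{2z}+o(1).$$
Finally, $\phi h(z)\to1$ gives $z\sim(K\phi/q)^{1/\kappa}$. ∎

## 5 Characterization of monotone lump sums

By Lemma 3.3, the direction in which $\ell$ moves is the sign of a quadrature error. The following convexity property controls that sign.

**Lemma 5.1** *If $\bar\upsilon$ is log-convex, then $W'/W$ is a convex function of $\zeta=Z/W$ on $(0,\infty)$.*

*Proof.* In any CL model, Laplace transforms give $pW=Z+\bar\upsilon*W$ and $W(0)=1/p$. Hence
$$pZ'=qZ+\bar\upsilon*Z',\qquad pW'=qW+\bar\upsilon/p+\bar\upsilon*W' .\tag{13}$$

*Step 1.* Assume that $X$ is a CL process and that $\bar\upsilon$ is log-convex and Lipschitz on $[0,\infty)$. Then $W'$ is locally Lipschitz on $[0,\infty)$, and the second identity in (13) can be differentiated once more. For real $m_1,m_2$, the function $w=W'+m_1W+m_2Z$ therefore satisfies
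$$pw'=qw+j\,\bar\upsilon+\bar\upsilon*w',\qquad j:=\frac{\bar\upsilon'}{p\bar\upsilon}+W'(0)+\frac{m_1}p .\tag{14}$$
Here $w'$ is right-continuous and $j$ is non-decreasing.

We claim that if $w\ge0$ on $[0,M]$, then on that interval $w$ is first non-increasing and then non-decreasing. Let $x_0=\inf\{x\ge0:w'(x)>0\}$. There is nothing to prove unless $x_0<M$. In that case $w'\le0$ on $[0,x_0)$, $w'(x_0)\ge0$ and $w(x_0)\ge0$.

For $x\ge x_0$, put $r=\bar\upsilon(x)/\bar\upsilon(x_0)\le1$. Log-convexity gives $\bar\upsilon(x-y)\le r\,\bar\upsilon(x_0-y)$ for $0\le y\le x_0$. Using (14) at $x$ and at $x_0$, we get
$$
\begin{aligned}
pw'(x)&\ge qw(x)+r\big(pw'(x_0)-qw(x_0)\big)+\int_{x_0}^x\bar\upsilon(x-y)w'(y)dy\\
&\ge\int_{x_0}^x\big(q+\bar\upsilon(x-y)\big)w'(y)dy .
\end{aligned}
$$
Gronwall's inequality, applied to the negative part of $w'$, shows that $w'\ge0$ on $[x_0,\infty)$. This proves the claim.

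Write $W'/W=\Theta(\zeta)$, with $\Theta$ continuous on $[\zeta(M),\zeta(0)]$. If $\Theta$ were not convex, it would lie strictly above its convex minorant on a maximal open interval. The minorant is affine on that interval, say $s\mapsto-m_1-m_2s$, and this affine function lies below $\Theta$ throughout $[\zeta(M),\zeta(0)]$. The corresponding $w$ is then non-negative on $[0,M]$, vanishes at two points, and is positive between them. This contradicts the claim. As $M$ is arbitrary, the lemma holds in this case.

*Step 2.* In general, define $\psi_n$ by (1) with the same $\mu$, no Gaussian part, and Lévy tail
$$\bar\upsilon_n(y)=\bar\upsilon(y+1/n)+\tfrac12\sigma^2n^2e^{-ny}.$$
This tail is Lipschitz, and it is log-convex because sums of log-convex functions are log-convex. The premium rate $\mu+\int_0^\infty\bar\upsilon_n$ tends to the positive drift of $X$ if $X$ has bounded variation, and to $\infty$ otherwise. So Step 1 applies for large $n$.

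Since $\psi_n\to\psi$, the continuity theorem for Laplace transforms gives $W_n\to W$ and $Z_n\to Z$ on $(0,\infty)$. The functions $\log W_n$ are concave, and their limit is differentiable by (F1). Hence $W_n'/W_n\to W'/W$. The three-point inequality that expresses convexity passes to the limit. ∎

**Theorem 5.2**

(i) *If $\bar\upsilon$ is log-convex, then $\ell(c,\cdot)$ is non-decreasing on $(1,\infty)$ for every $c>0$.*

(ii) *Let $\upsilon\ne0$ be a finite measure with finite mean whose tail is not log-convex. For every sufficiently large premium rate $p$, the CL process with Lévy measure $\upsilon$ has $\dot\ell(c,\phi)<0$ for some $c>0$ and $\phi>1$.*

*Consequently, in the CL model, the lump sum is non-decreasing in $\phi$ for all premium rates and all $c$ if and only if the claims have a decreasing failure rate.*

*Proof.* (i) On $(1,\phi_*]$ we have $\ell=z_2$, which is increasing. For $0<a<b$, Lemma 5.1 gives $W'\le W'(a)f_a+W'(b)f_b$ on $[a,b]$. Integrating, we obtain $Q_{a,b}[W']\ge0$. By Lemma 3.3(ii), the continuous function $\ell(c,\cdot)$ has a non-negative right derivative on $(\phi_*,\infty)$, so it is non-decreasing.

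(ii) Let $T(x)=\int_0^x\bar\upsilon$, $x^*=\sup\{x:\bar\upsilon(x)>0\}$ and $D=(0,x^*]\cap\mathbb R$. Since $T$ is strictly increasing on $D$, we can write $\bar\upsilon=\Theta(T)$ there.

We first show that $\Theta$ is not convex. If it were, $\log\bar\upsilon$ would be continuous on $(0,x^*)$ with non-decreasing right derivative $\Theta'(T)$, and hence convex. For $x^*=\infty$ this contradicts the hypothesis. For $x^*<\infty$ it gives $\bar\upsilon(x^*-)>0=\bar\upsilon(x^*)$, which contradicts the convexity of $\Theta$.

So some function $w=\bar\upsilon-m_1-m_2T$ vanishes at two points of $D$ and is positive at a point between them. Since $w$ is lower semicontinuous, there are $a<b$ in $D$ with $w>0$ on $(a,b)$ and $w(a),w(b)\le0$. Let $Q^0$ be the error functional of the two-point rule on $[a,b]$ that is exact for $1$ and $T$. Its weights are positive, so
$$Q^0[\bar\upsilon]=Q^0[w]<0 .$$

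Now let $p\to\infty$. By $pW=Z+\bar\upsilon*W$, (13) and Gronwall's inequality, $pW\to1$ and $p^2W'=O(1)$ uniformly on $[0,b]$. Therefore, uniformly on $[0,b]$,
$$Z\to1,\qquad p(pW-Z)\to T,\qquad p^2W'-qpW\to\bar\upsilon .$$
The first two limits show that the weights of $Q_{a,b}$ converge to those of $Q^0$. The third then gives $p^2Q_{a,b}[W']\to Q^0[\bar\upsilon]<0$, and Lemma 3.3(iii) applies. ∎

**Remark 5.3** For a log-convex tail, Theorems 3.4, 4.3 and 5.2 together show that $h\in\mathcal L(\gamma)$ for some $\gamma\ge0$, and that
$$\ell_0(c)<\ell(c,\phi)\le L_\gamma(c).$$
The two bounds are the limits as $\phi\downarrow1$ and $\phi\to\infty$.

## 6 Examples

**Brownian motion.** The parameters of [17, Table 2] are $\mu=1$, $\sigma=0.36$, $q=0.05$ and $c=0.1$. They give $\Phi\approx0.049839$ and $\gamma\approx15.48194$. Solving $G_\gamma(L)=0.1$ with (9) yields $L_\gamma(c)\approx2.10268$, in agreement with that table. By Theorem 3.4, adding any non-zero claim process with finite mean destroys the independence of $\phi$.

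**Exponential claims.** Let the premium rate be $p$ and the claim intensity $\lambda$. Let $\omega$ be as in Remark 3.5, with $L=L_\gamma(c)$. For $\phi>\phi_*$ we have $u(z_1)=1$ and $u'(z_1)=\omega'(0)<0$. Letting $\phi\downarrow\phi_*$ in $u=\phi Z-kW$, and using $W(0)=1/p$ and $W'(0)=(q+\lambda)/p^2$, gives
$$\phi_*=1+\frac{q-p\,\omega'(0)}\lambda .$$
The lump sum increases strictly from $\ell_0(c)$ on $(1,\phi_*]$, and equals $L_\gamma(c)$ from then on.

**An eventually constant lump sum with non-exponential claims.** The first part of Theorem 4.2 covers more than the two classical models. Let $r=1$ on $[0,1)$ and $r=3/4$ on $[1,\infty)$, and let $f$ solve $f=r-r*f$. Then $f(x)=e^{-x}$ on $[0,1)$, $f$ jumps by $-1/4$ at $1$, and $f'(x)=-f(x)+f(x-1)/4$ for $x>1$.

On $[1,\infty)$ the function $e^xf(x)$ is therefore non-decreasing, starting from $1-e/4>0.32$. It follows that $0<f\le1$ and $f'\le2f$. With $p=q(1+\hat r(1))$, the formula
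$$\upsilon(dx)=pe^{-x}\big(2f(x)dx-df(x)\big),\qquad x>0,$$
thus defines a finite positive measure with finite mean.

Since $1-\hat f=1/(1+\hat r)$, the CL process with premium rate $p$ and Lévy measure $\upsilon$ has
$$\psi(\theta)-q=\frac{p(\theta-1)}{1+\hat r(\theta+1)} .$$
So $\Phi=1$, and by (F3) the density of $I$ on $(0,\infty)$ is $\frac qpe^{-x}r(x)$. Hence $h$ is exponential on $[1,\infty)$ but not on $(0,\infty)$. For every $c$, the lump sum equals $L_1(c)$ as soon as $z_1\ge1$, although it is not constant on $\{\phi:z_1>0\}$.
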